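# The minimal spacing for second-order change-point detection in high-dimensional Haar wavelet time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified Binary Segmentation searches for changes in the second-order structure of a $p$-variate time series of length $T$ by thresholding statistics from all pairs of series. We ask how short the stationary segments, and how large the dimension, can be for any method. We use the Gaussian multivariate Locally Stationary Wavelet model with Haar wavelets and bounded spectra. Each change involves a fraction $\varrho\le\varrho_0<1$ of the series or more, with jumps of at least a fixed, moderate size at one of a fixed number of scales. Cross-sectional dependence is bounded in operator norm by $B\in[2,p]$. We show that the minimax spacing between change-points is of order

$$\log\frac B\varrho+\log\log T+\frac{\log T}{1+\varrho p/B}.$$

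For bounded $B$, fixed $\varrho$ and any $p\ge\log T$ this is $\log\log T$, whereas rotation-invariant methods need at least order $\sqrt{\log T}$. With unrestricted dependence it is $\log(pT)$, even if 99% of the series change. The cause is masking: a small fraction of stationary series can hide a correlation change in the remaining ones from every test.

## 1 Introduction

Cho and Fryzlewicz (2015) introduced the multivariate Locally Stationary Wavelet (LSW) model, which extends that of Nason et al. (2000). They segment it by Sparsified Binary Segmentation (SBS), which adds up thresholded CUSUM statistics of $p(p+1)/2$ periodogram sequences per scale. Their consistency theorem is stated for spacings of order $T^\Theta$, $\Theta>3/4$, and for $p^2T^{-\log T}\to0$. It places no bound on the dependence between series. It also makes no use of the fraction $\varrho$ of series that change, which their simulations vary from $0.05$ to $1$. One might expect the restriction on $p$ to disappear when $\varrho$ is large, since many pairs then carry evidence.

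Existing results do not decide this. Entrywise procedures for covariance changes (Avanesov and Buzun, 2018; Dette et al., 2022) are analysed on segments longer than $\log p$. Wang et al. (2021) and Moen (2024) obtain minimax results in operator norm for independent observations, and their upper bounds also need at least that length.

For mean changes in $s$ out of $d$ independent Gaussian series with spacing $\delta$, Pilliat et al. (2023) find the optimal energy
$$s\log\bigl(1+\sqrt{d\log(T/\delta)}/s\bigr)+\log(T/\delta).$$
Setting $d=p^2$ and $s=\varrho p$ suggests our rate for bounded dependence, but $p^2$ periodograms built from $p$ series are far from independent.

The closest work is on the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). There, a hidden matching of coordinates with a fixed correlation can be detected once the number of observations diverges, whatever the number of coordinates. The null distribution is known in that problem. In segmentation, the covariance before the change is unknown.

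In this paper we show that the unknown covariance matters, and we find its exact cost up to constants. We assume Gaussian innovations, Haar wavelets, bounded spectra, and jumps of a fixed, moderate size at a fixed number of scales. The results are as follows.

- A small fraction of stationary series, arranged in clusters, can hide a correlation change in the other series for a time of order $\log B$ (Theorem 1).
- For $\varrho$ bounded away from one, the spacing in the abstract is necessary (Theorem 2). A polynomial-time algorithm attains it when given the parameters of the class (Theorem 3).
- The same algorithm has the optimal localisation error, up to an additive and a multiplicative constant, when the minimal spacing is at most $T^\Theta$ with $\Theta<1$.

The algorithm multiplies local CUSUM statistics from disjoint blocks. U-statistics of this type, of fixed order, appear in Li and Chen (2012), He et al. (2021) and Zhang et al. (2022), and Valiant (2015) uses tensor powers to separate large correlations from small ones. Our order grows, and we need tail bounds that are uniform in $p$. We also use the fact that suitably subsampled Haar coefficients of an LSW process are exactly independent, so no mixing condition is required.

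Section 2 describes masking for independent Gaussian vectors. Section 3 gives the lower bounds and the algorithm for the LSW model. All proofs are collected in the Appendix.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise maximum norms of a matrix. The letters $c$ and $C$ denote positive constants that depend only on quantities declared fixed.

## 2 Masking in a generic setting

Let $\zeta_1,\dots,\zeta_n$ be independent centred Gaussian vectors in $\mathbb R^p$. A *matching matrix* $P$ is the adjacency matrix of a set of disjoint pairs of coordinates. Fix $\rho\in(0,1)$ and compare two situations.

**(A) Unknown partners.** The covariance changes at $n/2$ from $I$ to $I+\rho P$, where the unknown $P$ covers all coordinates. The data carry $O(np)$ nats of information about $P$, while the logarithm of the number of matchings is of order $p\log p$. By Fano's inequality, $P$ cannot be recovered if $n=o(\log p)$. The change is nevertheless detectable as soon as $n\to\infty$, because it alters the fluctuations of averages taken across the panel.

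**(B) Stationary clusters.** Now 1% of the series, at unknown positions, do not change, and some of them form correlated clusters. The clusters also make cross-sectional averages fluctuate. The next theorem shows that this conceals the change from all statistics at once.

**Theorem 1.** Fix $\rho,\varrho_0\in(0,1)$. There are $c,B_0>0$ such that the following holds whenever $B_0\le B\le p$ and $n\le c\log B$ is even. There is a random pair $(R,P)$ such that

- $R$ and $R+\rho P$ are correlation matrices of norm at most $B$;
- $P$ is a matching matrix covering at least $\varrho_0p$ coordinates, each of which is uncorrelated with all others under $R$;
- after averaging over $(R,P)$, the following two laws are within $B^{-c}$ in total variation:

$$H_0:\ \zeta_t\sim\mathcal N(0,R)\text{ for all }t;\qquad H_1:\ \zeta_t\sim\mathcal N\bigl(0,R+\rho P\,\mathbb I(t>n/2)\bigr).$$

For example, take $B=p$ and let 99% of the series move from correlation $0$ to $0.99$ with a partner. No test that is valid for every $R$ has asymptotically nontrivial power with $c\log p$ observations. In their S&P 500 analysis, Cho and Fryzlewicz expect the change-points of a sub-panel to reappear in a larger panel. On short segments no valid method can guarantee this, unless it is told which series form the sub-panel.

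The proof views each series as a point of $\mathbb R^n$. The unlabelled points coming from correlated pairs can be coupled with an independent sample so that only about $C^n\sqrt p$ points differ. Adding one point to a clustered background costs about $C^n/\sqrt{bp}$ in total variation, where $b$ is the cluster size.

Hiding a signal behind a shared nuisance component is familiar from two-sample testing of discrete distributions (Batu et al., 2013). Writing a continuous joint law as a countable mixture of product laws is the idea behind exact common information (Li and El Gamal, 2017).

## 3 Segmentation in the multivariate LSW model

For $i\le-1$, let $\psi_i$ be the Haar vector that equals $2^{i/2}$ on the first half of $\{0,\dots,2^{-i}-1\}$ and $-2^{i/2}$ on the second half. We observe

$$X_t=\sum_{i\le-1}\sum_{k\in\mathbb Z}\psi_{i,t-k}\,\xi_{i,k},\qquad t=0,\dots,T-1,\tag{1}$$

where the $\xi_{i,k}\sim\mathcal N_p(0,S_i(k))$ are independent. This is Definition 1 of Cho and Fryzlewicz (2015) for Haar wavelets, with the transfer functions absorbed into the innovations.

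A change-point is an integer $\nu$ with $S_i(\nu)\ne S_i(\nu+1)$ for some $i$. We denote the change-points by $\nu_1<\dots<\nu_N$ and put $\nu_0=0$ and $\nu_{N+1}=T-1$.

The wavelet coefficients are $w_{i,t}=\sum_uX_u\psi_{i,t-u}$. Away from change-points, the matrix $w_{i,t}w_{i,t}^\top$ of periodograms and cross-periodograms has mean close to

$$\beta_i(t)=\sum_{i'}A_{i,i'}S_{i'}(t),\qquad A_{i,i'}=\sum_u(\psi_i*\psi_{i'})_u^2 .$$

Fix an integer $J\ge1$ and constants $0<\sigma_*<3\sigma^*/4$. For $p\ge2$, $B\in[2,p]$, $\varrho\in[1/p,1]$ and a positive integer $\delta$, let $\mathcal P$ be the class of processes (1) that satisfy the following.

**(C1)** $S_i^{(j,j)}(k)\le\sigma^*2^i$ and $\|S_i(k)\|\le B\sigma^*2^i$ for all $i,j,k$.

**(C2)** $\nu_{r+1}-\nu_r\ge\delta$ for $r=0,\dots,N$.

**(C3)** For each $r=1,\dots,N$ there is a scale $i\ge-J$ at which $\beta_i(\nu_r+1)-\beta_i(\nu_r)$ has at least $\varrho p$ entries of modulus at least $\sigma_*$, no two in the same row or column.

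When $B=p$, the second bound in (C1) follows from the first, so dependence is unrestricted. When $\varrho=1/p$, (C3) asks for a single jump. By König's theorem, (C3) holds whenever the jumps of size at least $\sigma_*$ at scale $i$ cannot all be removed by deleting fewer than $\varrho p$ series.

Our rates are

$$\epsilon_T^*=1+\frac{\log T}{1+\varrho p/B},\qquad\delta_T^*=\log\frac B\varrho+\log\log T+\epsilon_T^*.$$

### 3.1 Lower bounds

**Theorem 2.** Fix $\varrho_0,\Theta\in(0,1)$. There are $c,T_0>0$ such that the following hold for all $T\ge T_0$ and every estimator.

1. If $\varrho\le\varrho_0$ and $\delta\le\min(c\delta_T^*,T/5)$, then $\sup_{\mathcal P}\mathbb P(\widehat N\ne N)\ge1/3$.
2. If $\delta\le T^\Theta$, then $\inf_{\mathcal P}\mathbb P\{\widehat N=N;\ |\widehat\nu_r-\nu_r|\le c\epsilon_T^*-1\text{ for all }r\}\le2/3$.

Part 1 uses only processes with one active scale and at most three change-points.

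Methods for widespread covariance changes often rely on Frobenius norms, operator norms or eigenvalues. Call an estimator *rotation-invariant* if it is unchanged when all $X_t$ are multiplied by the same orthogonal matrix.

**Proposition 1.** There are $c,T_0>0$ such that, if $T\ge T_0$, $p\ge3$, $\varrho p\le2\lfloor p/2\rfloor$ and $\delta\le c\sqrt{\log T}$, then every rotation-invariant estimator has $\sup_{\mathcal P}\mathbb P(\widehat N\ne N)\ge1/3$.

### 3.2 Independent wavelet coefficients

A statistic that sums over $p^2$ pairs can be biased by very weak serial dependence when $p$ is unrestricted. In the Haar model this dependence can be removed exactly.

**Proposition 2.** Let $L=3\cdot2^J$. Under (1) and (C1), the vectors $(w_{i,Lu})_{-J\le i\le-1}$, $u=1,2,\dots$, are mutually independent.

This holds with infinitely many active scales and with any change-points. The increments of $X$ share innovations only at lags that are powers of two, and no power of two is divisible by three.

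### 3.3 The algorithm

Put
$$\kappa=\sigma_*/\sigma^*,\quad\eta=\kappa/16,\quad M^2=12/\eta,\quad m=\lceil128/\kappa^2\rceil,\quad q=3\log T.$$
Let $K$ be the smallest even integer with

$$2^K\ge512\,qB/(\varrho\kappa^2).\tag{2}$$

Two further constants, $g$ and $C_0$, are specified in Lemmas 4 and 6.

At a scale $i\ge-J$, let $y_u=\varphi(w_{i,Lu}/\sqrt{\sigma^*})$ for $1\le u\le(T-1)/L$, where $\varphi(x)=M\tanh(x/M)$ acts on each coordinate. For $a<a'$, define the local CUSUM matrices

$$D(a,a';n)=\frac1n\Bigl(\sum_{u=a'+1}^{a'+n}-\sum_{u=a-n+1}^{a}\Bigr)y_uy_u^\top,$$

$$D_b(a,a')=D\bigl(a-(b-1)m,\ a'+(b-1)m;\ m\bigr),\qquad b=1,\dots,K.$$

We call the panel *wide* if

$$p\ge16\,qBK^2(2mM^2)^{2K},\tag{3}$$

and *narrow* otherwise. In each case we define block lengths $n\ge h$, a test, and a direction $U(a,a')$.

**Wide panels.** Let $n=Km$ and $h=m$. The pair $(a,a')$ is significant if

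$$\sum_{j,l=1}^p\prod_{b=1}^KD_b^{(j,l)}(a,a')>\tau:=\varrho p\,(2\kappa/3)^K.$$

The direction $U(a,a')$ is the entrywise product of $D_1(a,a'),\dots,D_{K-1}(a,a')$. Like the threshold in SBS, the product suppresses small CUSUM values. Unlike it, the product introduces no bias, since the mean of the product is the product of the means.

**Narrow panels.** Let $h=\lceil C_0\epsilon_T^*\rceil$, $n=h+\lceil C_0\log p\rceil$ and $s=\lceil\varrho p\rceil$. Let $\mathcal U$ be the set of matrices with $s$ nonzero entries, each equal to $\pm1/s$, in distinct rows and columns. Put $\|D\|_{(s)}=\max_{U\in\mathcal U}\langle U,D\rangle$, which is computed by solving an assignment problem. The pair $(a,a')$ is significant if $\|D(a,a';n)\|_{(s)}>\kappa/2$, and $U(a,a')$ is a maximiser.

With $H=n+g$, the algorithm has three steps.

**Step 1.** Mark each $v$ for which $(v,v+g)$ is significant at some scale $i\ge-J$. Skip positions whose blocks leave the sample.

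**Step 2.** Split the marked positions at every gap larger than $2H$. Let $\widehat N$ be the number of groups, and choose one anchor $\widehat v$ from each group.

**Step 3.** For each anchor, maximise
$$\bigl\langle U(\widehat v-2H,\widehat v+2H),\ D(v,v+g;h)\bigr\rangle$$
over the scales $i\ge-J$ and over $|v-\widehat v|\le H$, and return $Lv$. If a block leaves the sample, return $L\widehat v$.

### 3.4 Consistency of the algorithm

**Theorem 3.** There is $C_1>0$, depending only on $J,\sigma_*,\sigma^*$, such that if $T\ge3$ and $\delta\ge C_1\delta_T^*$, then

$$\inf_{\mathcal P}\mathbb P\bigl\{\widehat N=N;\ |\widehat\nu_r-\nu_r|\le C_1\epsilon_T^*\text{ for }r=1,\dots,N\bigr\}\ge1-C_1/T.$$

For $\varrho\le\varrho_0$, Theorems 2 and 3 give the following orders.

| Dependence | Extent of each change | Minimax spacing | Error in Theorem 3 |
|---|---|---|---|
| $B$ bounded | $\varrho$ fixed, $p\ge\log T$ | $\log\log T$ | $1$ |
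| $B\le p/\log T$ | $\varrho$ fixed | $\log B+\log\log T$ | $1$ |
| unrestricted | any $\varrho$ | $\log(pT)$ | $\log T$ |

Now take $\delta\asymp T^\Theta$ with $\Theta\in(0,1]$ and $\delta\le T/5$. The condition $\log(B/\varrho)\le c\delta$ then suffices for consistency, and only its constant can be improved. With unrestricted dependence it amounts to $\log p\lesssim\delta$ for every $\varrho\le\varrho_0$. With bounded dependence and fixed $\varrho$, no restriction on $p$ remains.

### 3.5 Choice of parameters and scope

The algorithm takes $J,\sigma_*,\sigma^*,B$ and $\varrho$ as inputs. Its constants are large, and its purpose is to show that the lower bounds are sharp.

Our class is not identical to that of Cho and Fryzlewicz. We drop their conditions on serial correlation, on the total size of the jumps and on balanced spacings. On the other hand, they allow other wavelets and let $J$ grow like $\log\log T$. We make no claim for those cases, or for jumps that shrink with $T$.

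## Appendix A. Proof of Theorem 1

The symbols introduced in this appendix are local to it. Let $\gamma=\mathcal N(0,I_n)$ and $a=\rho^{1/5}$. Since $a^2/(1+a^2)<1/2$, we can fix $\theta\in(1/2,1)$ with
$$\omega:=\theta a^2/(1+a^2)<1/4.$$
Let $k_y$ be the density of $\mathcal N(ay,(1-a^2)I_n)$ with respect to $\gamma$. A Gaussian integral gives, in $L^2(\gamma)$,

$$\|k_y\|_2^2=(1-a^4)^{-n/2}\exp\{a^2|y|^2/(1+a^2)\}.\tag{4}$$

Let $\mu$ be the law of a pair $(y,y')\in\mathbb R^n\times\mathbb R^n$ whose components $(y_t,y_t')$ are independent standard bivariate normal vectors, with correlation $0$ for $t\le n/2$ and $a$ for $t>n/2$. A *pattern* is a finite multiset of points of $\mathbb R^n$, and $+$ denotes the union of patterns.

**Lemma 1.** The pattern formed by $m$ independent pairs from $\mu$ can be coupled with a pattern of $2m$ independent points from $\gamma$ so that their symmetric difference $\mathcal D$ satisfies

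$$\mathbb E\sum_{y\in\mathcal D}e^{\omega|y|^2}\le C^n\sqrt m.$$

**Proof.** Consider first one component, with correlation $r\in\{0,a\}$, and put $\alpha=r/(1-r^2)$. Write $y=i+u$ and $y'=i'+v$, with $i,i'\in\mathbb Z$ and $u,v\in[0,1)$. On the cell indexed by $(i,i')$, the joint density is a positive function of $u$, times a positive function of $v$, times
$$e^{\alpha uv}=\sum_{j\ge0}\alpha^ju^jv^j/j!.$$
The joint law is therefore a countable mixture $\sum_z\pi_z\,\mu_z\otimes\mu_z'$ of product laws, indexed by $z=(i,i',j)$.

The $j$th term of the series is at most $\alpha^j/j!$ times its sum. So $\pi_z$ is at most $\alpha^j/j!$ times the probability of the cell, which gives

$$\pi_z\le C\,\frac{\alpha^j}{j!}\exp\Bigl\{-\tfrac12(|i'|-1)_+^2-\tfrac12(|i-ri'|-1)_+^2\Bigr\}.$$

Let $e_z$ be the supremum of $e^{\omega|y'|^2}$ on the support of $\mu_z'$. Then $e_z\le e^{\omega(|i'|+1)^2}$, and $\omega<1/4$ implies $\sum_z\sqrt{\pi_z}\,e_z<\infty$. Taking products over the $n$ components gives a mixture representation of $\mu$ with $\sum_z\sqrt{\pi_z}\,e_z\le C^n$.

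Draw two independent multinomial vectors $(N_z)$ and $(N_z')$, each with $m$ trials and probabilities $(\pi_z)$. For every $z$, draw an i.i.d. sequence from $\mu_z$ and another from $\mu_z'$, all independently. Both patterns take the first $N_z$ terms of the first sequence. From the second sequence, the first pattern takes the first $N_z$ terms and the second pattern takes the first $N_z'$.

The patterns have the required laws, because both marginals of $\mu$ equal $\gamma$. The bound follows from $\mathbb E|N_z-N_z'|\le\sqrt{2m\pi_z}$. $\square$

Next we define a background pattern $\Xi$, for $\lambda>0$ and an integer $b\ge1$. It is the union of two independent parts:

- a Poisson process with intensity $\lambda\gamma$;
- clusters, whose unobserved centres $f$ form a Poisson process with intensity $(\lambda/b)\gamma$, and each of which consists of $b$ independent points with density $k_f$.

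We *blur* a point $y$ by drawing $f$ from $k_y$ and then $x$ from $k_f$. Thus $x\sim\mathcal N(a^2y,(1-a^4)I_n)$.

**Lemma 2.** Let $x$ be obtained by blurring a fixed $y$, independently of $\Xi$. For every measurable function $F$ of patterns with $|F|\le1$,

$$|\mathbb EF(\Xi+x)-\mathbb EF(\Xi)|\le C^ne^{\omega|y|^2}\bigl\{(b\lambda)^{-1/2}+(b/\lambda)^\theta\bigr\}.$$

**Proof.** Let $\Pi$ be a Poisson process with intensity $\lambda'\gamma$, and let $k\in L^2(\gamma)$ be a probability density. By the Mecke formula, adding one or two independent points from $k$ to $\Pi$ gives the likelihood ratios

$$Z_1=\frac1{\lambda'}\sum_{z\in\Pi}k(z),\qquad Z_2=\frac1{\lambda'^2}\sum_{z\ne z'\in\Pi}k(z)k(z').$$

The isometry for Poisson integrals of orders one and two gives

$$\mathbb E(Z_1-1)^2=\|k\|_2^2/\lambda',\qquad\mathbb E(Z_2-2Z_1+1)^2=2\|k\|_2^4/\lambda'^2.\tag{5}$$

For both facts, see Last and Penrose (2017, Chapters 4 and 12).

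Let $u_j(f)$ be the mean of $F$ after $j$ independent points from $k_f$ have been added to $\Xi$. We must bound the average of $u_1(f)-u_0$ over $f\sim k_y$.

Apply the second identity in (5) to the unclustered part of $\Xi$, conditionally on everything else. This gives $|u_{j+2}-2u_{j+1}+u_j|\le\sqrt2\|k_f\|_2^2/\lambda$. Since $(u_b-u_0)/b$ is the average of the first $b$ increments of $(u_j)$,

$$\Bigl|u_1-u_0-\frac{u_b-u_0}b\Bigr|\le\min\Bigl(4,\frac{b\|k_f\|_2^2}\lambda\Bigr)\le4\Bigl(\frac{b\|k_f\|_2^2}\lambda\Bigr)^\theta.$$

Averaging $u_b(f)$ over $f\sim k_y$ amounts to adding one cluster centre with density $k_y$. By the first identity in (5), applied to the centres, this average is within $\|k_y\|_2\sqrt{b/\lambda}$ of $u_0$. Hence

$$|\mathbb EF(\Xi+x)-\mathbb EF(\Xi)|\le\frac{\|k_y\|_2}{\sqrt{b\lambda}}+4(b/\lambda)^\theta\,\mathbb E_{f\sim k_y}\|k_f\|_2^{2\theta}.$$

By (4) and $\theta>1/2$, we have $\|k_y\|_2\le C^ne^{\omega|y|^2}$ and $\|k_f\|_2^{2\theta}\le C^ne^{\omega|f|^2}$. Finally, put $v=1-2\omega(1-a^2)\ge a^2$. Then

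$$\mathbb E_{f\sim k_y}e^{\omega|f|^2}=v^{-n/2}e^{\omega a^2|y|^2/v}\le C^ne^{\omega|y|^2}.\qquad\square$$

We now prove the theorem. Take
$$m=\lceil\varrho_0p/2\rceil,\qquad\lambda=(1-\varrho_0)p/4,\qquad b=\lfloor B^{\theta-1/2}\rfloor.$$
In each of the two patterns of Lemma 1, blur all points independently and add an independent copy of $\Xi$.

Condition on the unblurred patterns. We can pass from one to the other by deleting or inserting the points of $\mathcal D$ one at a time. Lemma 2 applies at each step, with the other blurred points absorbed into $F$. Since $p\ge B$, the total variation distance between the two final patterns is at most

$$C^n\sqrt p\,\bigl\{(b\lambda)^{-1/2}+(b/\lambda)^\theta\bigr\}\le C^n\bigl\{b^{-1/2}+B^{-(\theta-1/2)(1-\theta)}\bigr\}.\tag{6}$$

The number of points has mean at most $(1+\varrho_0)p/2+2$ and variance at most $bp$. It therefore exceeds $p$ with probability at most $Cb/p$. Condition both laws on its not exceeding $p$. This event concerns only the two Poisson counts, and the conditioning adds at most $Cb/p$ to (6).

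Pad each pattern to $p$ points with independent draws from $\gamma$, and put the points in uniformly random order. These operations cannot increase the distance. Read the $j$th point as the $j$th series.

Given the counts and the ordering, the series are jointly Gaussian and independent over time. Members of a cluster have correlation $a^2$ at all times. This defines $R$, and $\|R\|\le b$. In the version built from $\mu$, each blurred pair has correlation $0$ up to time $n/2$ and $a^5=\rho$ afterwards. This defines $P$, and $\|R+\rho P\|\le\max(b,2)\le B$.

The two laws are thus the mixtures $H_0$ and $H_1$. For small $c$ and large $B_0$, (6) shows that their distance is at most $B^{-c}$. $\square$

## Appendix B. Proofs of the lower bounds

Put $\rho=4\sigma_*/(3\sigma^*)<1$. We take $S_{-1}(k)=\sigma^*R_k/2$ and set all other spectra to zero. Since $A_{-1,-1}=3/2$, a jump of $\rho$ in an entry of $R_k$ is a jump of $\sigma_*$ in $\beta_{-1}$. Condition (C1) holds if $R_k$ has diagonal at most one and norm at most $B$.

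The data are a function of independent vectors $\zeta_k\sim\mathcal N(0,R_k)$, so we may suppose that these vectors are observed.

We use the following standard bound. Suppose an alternative modifies the null on one of $Q$ disjoint windows, chosen uniformly, and that each window has a likelihood ratio with second moment at most $V$. The ratios are independent with mean one under the null. The mixture therefore satisfies

$$\chi^2\le(V-1)/Q.\tag{7}$$

A *planted window* with parameter $\alpha\in(0,1]$ is defined as follows. Take two disjoint sets of $\lfloor p/2\rfloor$ coordinates and match them uniformly at random. Keep each pair independently with probability $\alpha$, obtaining a matching matrix $P$. On the window, replace $R_k=I$ by $I+\rho P$.

**Lemma 3.** For a planted window of length $\delta$, we may take $V=\exp\{\alpha^2(1-\rho^2)^{-\delta-1}\}$.

**Proof.** We use the formula of Bai and Hsing (2005), in the form of Jiao et al. (2025, Theorem 1). Suppose the likelihood ratio kernel of one pair is square integrable, with singular values $1=\lambda_0\ge\lambda_1\ge\cdots$. For a uniform matching of $p'$ pairs, the second moment is then the coefficient of $z^{p'}$ in $\prod_{j\ge0}(1-z\lambda_j^2)^{-1}$. This coefficient is at most $\prod_{j\ge1}(1-\lambda_j^2)^{-1}$.

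By Mehler's expansion, our nontrivial singular values are $\alpha\rho^{e_1+\dots+e_\delta}$, for nonzero $e\in\{0,1,\dots\}^\delta$. Their squares sum to at most $\alpha^2(1-\rho^2)^{-\delta}$. Now use $-\log(1-x)\le x/(1-\rho^2)$ for $0\le x\le\rho^2$. $\square$

### B.1 Proof of Theorem 2

*Part 1.* Let $t$ be the largest of $\log B$, $\log(1/\varrho)$, $\log\log T$ and $\log T/(1+\varrho p/B)$. If $1\le\delta\le c\delta_T^*$ with $c\le1/5$, then $\delta\le5ct$ and $t\ge1/(5c)$. In each case we construct two mixtures over $\mathcal P$ that have different values of $N$ and are within $1/3$ in total variation, for small $c$ and large $T$. This proves the claim.

*Case $t=\log B$.* On $(\delta,3\delta]$, use the two laws of Theorem 1 with $n=2\delta$. Elsewhere put $R_k=(1-\rho)I$. At both ends of the window all variances jump by $\rho$, so (C3) holds there. Under $H_1$ it also holds at $2\delta$, since $\varrho\le\varrho_0$. The two mixtures have $N=2$ and $N=3$, and Theorem 1 bounds their distance.

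*Case $t=\log(1/\varrho)$.* Compare $R_k\equiv I$ with a planted window on $(\delta,2\delta]$, with $\alpha=\sqrt\varrho$. For small $c$, Lemma 3 gives $\chi^2\le e^{\sqrt\varrho}-1$.

The number of retained pairs is binomial with mean at least $\sqrt\varrho\,p/3$, and $\varrho p\ge1$. By Chebyshev's inequality, it is below $\varrho p$ with probability at most $C\sqrt\varrho$. Conditioning on the complement gives a mixture over $\mathcal P$ with $N=2$. Both errors are small, because $\varrho\le e^{-1/(5c)}$.

*Case $t=\log\log T$.* Here $1+p\ge\log T/\log\log T$, so $2\lfloor p/2\rfloor\ge\varrho_0p$ for large $T$. Compare $R_k\equiv I$ with a planted window, with $\alpha=1$, on one of the intervals $(j\delta,(j+1)\delta]$, $1\le j\le\lceil\sqrt T\rceil$. For small $c$, Lemma 3 and (7) give $\chi^2\le T^{-1/2}e^{\sqrt{\log T}}\to0$.

*Case $t=\log T/(1+\varrho p/B)$.* Divide $\lceil\varrho p\rceil$ series into $G\le2(1+\varrho p/B)$ groups of size at most $B$. Under the null, all series have unit variance, those in a group are identical, and there is no other dependence. Under the alternative, the covariance of the groups is multiplied by $1-\rho$ on one of the same $\lceil\sqrt T\rceil$ windows. Then $V=(1-\rho^2)^{-G\delta/2}\le T^{1/4}$ for small $c$, and (7) applies.

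*Part 2.* We may assume that $c\le1/2$ and $c\epsilon_T^*\ge1$, since otherwise the error bound is negative and any process with $N\ge1$ will do. Let
$$\delta'=\lceil T^\Theta\rceil,\qquad Q=\lfloor T/(4\delta')\rfloor-1,\qquad h=\lfloor2c\epsilon_T^*\rfloor.$$
For large $T$ we have $h\le\delta'$.

Use the groups of the last case. Under the null, their covariance is multiplied by $1-\rho$ on each of $(4j\delta',(4j+2)\delta']$, $1\le j\le Q$. Under the alternative, one of these intervals begins $h$ steps earlier. All these processes belong to $\mathcal P$.

Since $Gh\le8c\log T$, (7) gives $\chi^2\le(1-\rho^2)^{-Gh/2}/Q\to0$ for small $c$. But an estimate with error at most $c\epsilon_T^*-1<h/2$ determines which hypothesis holds. It cannot do so with probability above $2/3$ under both. $\square$

### B.2 Proof of Proposition 1

Fix a matching matrix $P$ with $\lfloor p/2\rfloor$ pairs. Compare $R_k\equiv I$ with $R_k=I+\rho P$ on one of the $\lceil\sqrt T\rceil$ windows above. By invariance, the law of $\widehat N$ is unchanged if $P$ is replaced by $OPO^\top$, with $O$ uniform on $SO(p)$. For this mixture, a Gaussian integral gives

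$$V=\mathbb Ee^{\delta f(O)},\qquad f(O)=-\tfrac12\log\det(I-\rho^2POPO^\top).$$

All matching matrices with $\lfloor p/2\rfloor$ pairs are conjugate under $SO(p)$. The mixture is therefore an average of rotated planted windows with $\alpha=1$. Convexity of the second moment and Lemma 3 with $\delta=1$ give $\mathbb Ee^f\le C$. Hence $\mathbb Ef\le C$.

Differentiation shows that $f$ has Lipschitz constant $\rho^2\sqrt p/(1-\rho^2)$ for the Frobenius geodesic distance. The logarithmic Sobolev inequality on $SO(p)$ implies
$$\mathbb Ee^{\delta(f-\mathbb Ef)}\le\exp\{C\delta^2\operatorname{Lip}(f)^2/(p-2)\};$$
see Meckes (2019, Chapter 5). Thus $V\le e^{C\delta^2}\le T^{1/4}$ for small $c$, and (7) completes the proof. $\square$

## Appendix C. Consistency in the multivariate LSW model

### C.1 Proof of Proposition 2

By (C1), the series (1) converges in mean square, and

$$X_t-X_{t-1}=\sum_{i\le-1}2^{i/2}\bigl(\xi_{i,t}-2\xi_{i,t-2^{-i-1}}+\xi_{i,t-2^{-i}}\bigr).$$

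Two distinct increments can therefore share an innovation only if their lag is a power of two.

Each $\psi_i$ sums to zero. So for $i\ge-J$, the vector $w_{i,t}$ is a linear combination of the increments at times $t-2^J+2,\dots,t$. Increments used at different multiples of $L$ have lag $3\cdot2^Ja+e$, with $a\ge1$ and $|e|<2^J$.

Such a lag exceeds $2^J$. If it were a power of two, it would be divisible by $2^J$. Then $e=0$, and the lag would be divisible by three, which is impossible. The vectors in question thus depend on disjoint sets of innovations. $\square$

### C.2 Proof of Theorem 3

Put $v_r=\lfloor\nu_r/L\rfloor$. Call an index $u$ *clean* if it lies in none of the intervals $(v_r,v_r+g]$, $1\le r\le N$. The $y_u$ are independent and centred, with coordinates bounded by $M$. Write $\Gamma_u=\mathbb Ey_uy_u^\top$ and $V_u=\operatorname{var}(w_{i,Lu})/\sigma^*$.

**Lemma 4.** For all $u$, we have $\|V_u\|\le B$, $\|\Gamma_u\|_{\max}\le1$ and $\|\Gamma_u\|_F^2\le pB$. There is a positive integer $g=g(J,\kappa)$ such that, for clean $u$,
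$$\|\Gamma_u-\beta_i(Lu)/\sigma^*\|_{\max}\le\eta/2.$$

**Proof.** We have
$$\sigma^*V_u=\sum_{i'}\sum_{k\ge0}(\psi_i*\psi_{i'})_k^2\,S_{i'}(Lu-k),$$
and $\sum_{i'}2^{i'}A_{i,i'}=1$ (Fryzlewicz et al., 2003). So $V_u$ has diagonal at most one and norm at most $B$, and $\|V_u\|_F^2\le\|V_u\|\operatorname{tr}V_u\le pB$. Since $\varphi$ is odd and $|\varphi'|\le1$, the Gaussian covariance identity gives $|\Gamma_u^{(j,l)}|\le|V_u^{(j,l)}|$.

The bound $|x-\varphi(x)|\le|x|^3/(3M^2)$ gives $\|\Gamma_u-V_u\|_{\max}\le3/M^2=\eta/4$. For clean $u$, the spectra are constant on $[Lu-Lg,Lu]$, so

$$\|V_u-\beta_i(Lu)/\sigma^*\|_{\max}\le2\sum_{i'}2^{i'}\sum_{k>Lg}(\psi_i*\psi_{i'})_k^2.$$

This is the tail of a convergent series. Choose $g$ to make it at most $\eta/4$ for every $i\ge-J$. $\square$

It follows that, at each scale, $y=(y_u)$ is a smooth $\sqrt B$-Lipschitz function of a standard Gaussian vector.

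Pisier's inequality (Pisier, 1986) states that $\|F-\mathbb EF\|_{L^r}\le2\sqrt r\,\||\nabla F|\|_{L^r}$ for $r\ge2$ and a locally Lipschitz function $F$ of a standard Gaussian vector. For functions of $y$, it becomes

$$\|F-\mathbb EF\|_{L^r}\le2\sqrt{rB}\,\bigl\||\nabla_yF|\bigr\|_{L^r}.\tag{8}$$

**Lemma 5.** Let $I_1,\dots,I_K$ be disjoint sets of $2m$ indices, with fixed signs $e_u=\pm1$. Put
$$D_b=\frac1m\sum_{u\in I_b}e_uy_uy_u^\top,\qquad Q=\sum_{j,l}\prod_{b=1}^KD_b^{(j,l)}.$$
If the panel is wide, then $\mathbb P(|Q-\mathbb EQ|>\tau/4)\le T^{-3}$.

**Proof.** For $\mathbf u\in I_1\times\dots\times I_K$, put $Z_{\mathbf u}=\sum_j\prod_by_{u_b}^{(j)}$. Then
$$Q=m^{-K}\sum_{\mathbf u}\Bigl(\prod_be_{u_b}\Bigr)Z_{\mathbf u}^2.$$
Let $G$ be the Gram matrix of the gradients $\nabla_yZ_{\mathbf u}$. It has order $(2m)^K$ and entries

$$G_{\mathbf u,\mathbf u'}=\sum_j\ \sum_{b:\,u_b=u_b'}\ \prod_{b'\ne b}y_{u_{b'}}^{(j)}y_{u'_{b'}}^{(j)}.$$

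Since the $y_u$ are independent and centred, $\mathbb EG$ is diagonal, with entries at most $pK$. Each entry of $G$ has a gradient of length at most $2K^2M^{2K}\sqrt p$. Apply (8) to each entry, and bound the operator norm of $G-\mathbb EG$ by its Frobenius norm. By (3),

$$\bigl\|\,\|G\|\,\bigr\|_{L^q}\le pK+4\sqrt{qBp}\,K^2(2mM^2)^K\le2pK.$$

Lemma 4 and the Cauchy–Schwarz inequality give $\mathbb EZ_{\mathbf u}^2=\sum_{j,l}\prod_b\Gamma_{u_b}^{(j,l)}\le pB$. The Euclidean length $|Z|$ has a gradient of length at most $\|G\|^{1/2}$. So by (8) and (2),

$$\bigl\||Z|\bigr\|_{L^{2q}}\le\sqrt{pB}\,\bigl\{(2m)^{K/2}+4\sqrt{qK}\bigr\}\le2\sqrt{pB}\,(2m)^{K/2}.$$

Finally, $|\nabla_yQ|\le2m^{-K}\|G\|^{1/2}|Z|$. Another application of (8), with Hölder's inequality, gives

$$\|Q-\mathbb EQ\|_{L^q}\le12\sqrt{qK}\,pB\,(2/m)^{K/2}\le12\sqrt{qK}\,\frac B\varrho\,4^{-K}\tau\le\frac{12}{512}\,\tau.$$

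Here we used $\sqrt{2/m}\le\kappa/8$, $\sqrt K\le2^K$ and (2). Markov's inequality now bounds the probability by $e^{-q}=T^{-3}$. $\square$

**Lemma 6.** For narrow panels, $C_0$ can be chosen so that, for fixed $a<a'$ and $U\in\mathcal U$, each of the following fails with probability at most $2T^{-3}$:

- $|\langle U,D-\mathbb ED\rangle|\le2\eta$, where $D=D(a,a';h)$;
- $\|D-\mathbb ED\|_{(s)}\le2\eta$, where $D=D(a,a';n)$.

**Proof.** Let $n'$ be the block length. A matrix in $\mathcal U$ uses each row and each column at most once. Hence $\langle U,D\rangle$ has Lipschitz constant $M\sqrt{8/(n's)}$ in $y$. Both statistics therefore have Lipschitz constant $M\sqrt{8B/(n's)}$ in the underlying Gaussian vector.

For the first statistic, Gaussian concentration bounds the failure probability by $2e^{-chs/B}$. Hoeffding's inequality bounds it by $2e^{-ch}$.

The second statistic is at most $\|D-\mathbb ED\|_{\max}$. It therefore exceeds $\eta$ with probability at most $2p^2e^{-cn}$, which is at most $\min(1/2,e^{-cn/2})$ for large $C_0$. In particular, it has a median of at most $\eta$. Concentration about the median gives the further bound $2e^{-cns/B}$ for exceeding $2\eta$.

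In both cases the failure probability is at most $2\exp\{-ch(1+\varrho p/B)\}$. This is at most $2T^{-3}$ for large $C_0$. $\square$

We turn to the theorem. By (2), $K\le C\delta_T^*$. If (3) fails, then $\log p\le CK$. So in both cases $H\le C\delta_T^*$ and $h\le C\epsilon_T^*$. For large $C_1$ we have $\delta\ge5LH$, and hence $v_{r+1}-v_r\ge5H$ for $r=0,\dots,N$.

Apply Lemma 5 or Lemma 6 at every scale, to every position in Step 1 and to every possible pair $(\widehat v,v)$ in Step 3. For a fixed anchor, the blocks that define $U$ are disjoint from those of $D(v,v+g;h)$. In a wide panel, the statistic of Step 3 is therefore of the form in Lemma 5. In a narrow panel, Lemma 6 applies conditionally on $U$. All these bounds hold together with probability at least $1-C/T$, and we work on this event.

Let $\Delta=\{\beta_i(\nu_r+1)-\beta_i(\nu_r)\}/\sigma^*$. Lemma 4 gives three facts about the mean of a local CUSUM matrix.

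- Its Frobenius norm is at most $2\sqrt{pB}$.
- If both blocks are clean and lie in one segment, it is within $\eta$ of zero entrywise.
- If they are clean and lie in the two segments adjacent to $\nu_r$, it is within $\eta$ of $\Delta$ entrywise.

The second fact covers every $v$ in Step 1 that is farther than $H$ from all of $v_1,\dots,v_N$, and the third covers $v=v_r$. For an anchor within $H$ of $v_r$, the third fact also covers the blocks that define $U$. The second then covers $D(v,v+g;h)$ for candidates with $|v-v_r|>h+g$, which we call *distant*.

It suffices to prove two claims.

**(a)** Step 1 marks every $v_r$, and marks no position farther than $H$ from all of them.

**(b)** For an anchor within $H$ of $v_r$, the maximiser in Step 3 is not distant.

Indeed, (a) implies that Step 2 forms exactly one group for each change-point. Then (b) gives $|\widehat\nu_r-\nu_r|\le L(h+g+1)\le C\epsilon_T^*$.

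*Narrow panels.* The statistic of Step 1 is at most $3\eta$ at positions farther than $H$ from all $v_r$. At $v_r$, and at the scale given by (C3), it is at least $13\eta$. The threshold is $8\eta$, so (a) holds.

At that scale, the direction in Step 3 satisfies $\langle U,\Delta\rangle\ge\kappa-6\eta=10\eta$. The statistic at $v=v_r$ is thus at least $7\eta$. At distant candidates it is at most $3\eta$, at every scale. This proves (b).

*Wide panels.* Let $Q$ be any of the statistics just considered, and let $\mu_1,\dots,\mu_K$ be the means of its factors. Put
$$E=\{(j,l):|\Delta^{(j,l)}|\ge\kappa/4\},$$
except that $E$ is empty at positions of Step 1 farther than $H$ from all $v_r$. Outside $E$, every $\mu_b$ has entries of modulus at most $\kappa/3$. By the Cauchy–Schwarz inequality and (2), these entries contribute at most $4pB(\kappa/3)^{K-2}\le\tau/4$ in modulus to $\mathbb EQ$. With Lemma 5, we obtain

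$$\Bigl|Q-\sum_{(j,l)\in E}\prod_{b=1}^K\mu_b^{(j,l)}\Bigr|\le\tau/2.\tag{9}$$

If $E$ is empty, then $Q\le\tau/2$. At $v=v_r$, all factors on $E$ have the sign of $\Delta^{(j,l)}$. Since $K$ is even, every product in (9) is positive. As $K\ge10$, the sum at the scale given by (C3) is at least
$$\varrho p\,(15\kappa/16)^K=(45/32)^K\tau\ge30\tau.$$
This proves (a).

For (b), let $\Lambda$ be the maximum over the scales of $\sum_E\prod_{b<K}|\mu_b^{(j,l)}|$. By (C3),
$$\eta\Lambda\ge\eta\varrho p\,(15\kappa/16)^{K-1}\ge2\tau.$$
At a distant candidate, $\|\mu_K\|_{\max}\le\eta$, so (9) gives $Q\le\eta\Lambda+\tau/2$ at every scale.

At $v=v_r$, the entries of $\mu_K$ on $E$ have the sign of $\Delta$ and modulus at least $3\eta$. So $Q\ge3\eta\Lambda-\tau/2$ at the scale that attains $\Lambda$. This exceeds $\eta\Lambda+\tau/2$, which proves (b) and the theorem. $\square$
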